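# Out-of-distribution generalization for learning quantum dynamics from two unbiased bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model of an unknown unitary is often trained on simple states and then used on complicated ones. Caro et al. justified this by proving that the prediction errors over any two locally scrambled ensembles agree within a factor of two. Their proof and its later refinement both rest on computing second moments of random states. Here we give a proof in which no such moment is computed. We delete the diagonal of one matrix in one basis and read the diagonal of what remains in a second, unbiased basis. This produces a single chain of inequalities whose expectation gives both halves of the theorem. A second deletion improves the factor to the optimal $3/2$.

## I. Introduction

In quantum dynamics learning, a parameterized circuit is fitted to input-output pairs of an unknown unitary. In-distribution generalization bounds [1] control its error on new inputs from the training ensemble. However, the inputs that are easy to prepare, such as product states, are rarely the only inputs of interest. One therefore needs to compare errors across ensembles.

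Caro et al. [2] supplied such a comparison. Their main theorem says that all *locally scrambled* ensembles, including random product states and globally Haar-random states, give the same expected error up to a factor of two. It has since become a tool in unitary learning [3]. Their proof treats the two directions separately, one through Pauli averages and stabilizer designs, the other through Haar integration and partial traces.

Recently, Favre, Angrisani and Holmes [4] recovered locally scrambled guarantees from the spectrum of a moment matrix and obtained tight product-to-Haar bounds. For product states, Mayer [5] had earlier proved the corresponding fidelity bounds, also by a spectral calculation.

In this article we prove the theorem of Ref. [2] in full without any of these tools. The observation is that a locally scrambled state can be viewed as a member of either of two random, mutually unbiased bases. It is then enough to prove one deterministic inequality for a pair of such bases. That inequality follows because the diagonal of a matrix carries at most its whole Frobenius norm. The complete proof is Section IV A.

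The two-basis inequality is not new: it is the unitary case of Hofmann's bound on process fidelity [6]. Its extension to more bases is known in state and gate verification [7, 8], and the underlying geometry of unbiased bases goes back to Ivanović [9] and to Wootters and Fields [10]. We assume none of these results. Our contribution is the reduction of the locally scrambled theorem to two bases, which to our knowledge has not been noted before, together with a short derivation of the inequality from matrix entries.

## II. Results

### A. Framework

Let $d=2^n$. Let $U$ be the target $n$-qubit unitary and $V=V(\boldsymbol\alpha)$ the model unitary at an arbitrary parameter setting, and write $W=U^\dagger V$. The *expected risk* over an ensemble $\mathcal Q$ of pure states is

$$
\begin{aligned}
R_{\mathcal Q}
&=\frac14\,\mathbb E_{\psi\sim\mathcal Q}\big\|U|\psi\rangle\langle\psi|U^\dagger-V|\psi\rangle\langle\psi|V^\dagger\big\|_1^2\\
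&=1-\mathbb E_{\psi\sim\mathcal Q}\,|\langle\psi|W|\psi\rangle|^2 ,
\end{aligned}
\tag{1}
$$

where the second line is the usual formula for the trace distance of pure states. We consider the same ensembles as Ref. [2].

**Definition 1** (Locally scrambled ensembles). A random $n$-qubit unitary $G$ is *locally scrambled* if $G(u_1\otimes\cdots\otimes u_n)$ has the same law as $G$ for all fixed single-qubit unitaries $u_1,\dots,u_n$. The class $\mathbb S_{\rm LS}$ consists of the laws of $G|0\rangle^{\otimes n}$ for such $G$. An ensemble belongs to the larger class $\mathbb S^{(2)}_{\rm LS}$ if its second moment $\mathbb E\,|\psi\rangle\langle\psi|^{\otimes2}$ equals that of some member of $\mathbb S_{\rm LS}$.

Ref. [2] imposes the moment condition on the unitaries that prepare the states. This implies the condition above, so all of its ensembles are covered.

Every risk will be compared with the Hilbert-Schmidt test cost [11],

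$$
C=1-|t|^2,\qquad t=\frac{\operatorname{Tr}W}{d},
\tag{2}
$$

which does not depend on an ensemble.

### B. Analytical Results

We first state the comparison of risks and then its consequence for learning.

#### 1. Comparison of Locally Scrambled Risks

**Lemma 1.** *Every $\mathcal Q\in\mathbb S^{(2)}_{\rm LS}$ satisfies, for all unitaries $U$ and $V$,*

$$
R_{\mathcal Q}\le C\le 2R_{\mathcal Q}.
\tag{3}
$$

This is Lemma 1 of Ref. [2] in the form given in its supplement, and we prove it in Section IV A. The form in its main text follows on substituting the standard identity $R_{{\rm Haar}_n}=\frac{d}{d+1}C$ for Haar-random inputs [12]. Our proof does not need that identity.

Lemma 1 gives $R_{\mathcal P}\le C\le2R_{\mathcal Q}$ and $R_{\mathcal Q}\le C\le2R_{\mathcal P}$ for any two ensembles in the class. This is the main theorem of Ref. [2].

**Theorem 1** (Equivalence of locally scrambled risks). *For all $\mathcal P,\mathcal Q\in\mathbb S^{(2)}_{\rm LS}$ and all unitaries $U$ and $V$,*

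$$
\tfrac12R_{\mathcal Q}\le R_{\mathcal P}\le2R_{\mathcal Q}.
\tag{4}
$$

Repeating the one step of the proof with a third basis sharpens the constant, as we show in Section IV B.

**Theorem 2** (Optimal constant). *Under the same hypotheses, $C\le\frac32R_{\mathcal Q}$, and hence*

$$
\tfrac23R_{\mathcal Q}\le R_{\mathcal P}\le\tfrac32R_{\mathcal Q}.
\tag{5}
$$

*No constant smaller than $3/2$ is valid for all $n$.*

For product states the bound $C\le\frac32R_{\mathcal Q}$ is due to Mayer [5], and the general case can also be deduced from his by averaging. We include Theorem 2 to show that the elementary argument reaches the same constant.

#### 2. Out-of-Distribution Generalization

Let $\widehat R$ be the training cost, that is, the mean of $1-|\langle\psi|W|\psi\rangle|^2$ over training inputs drawn from $\mathcal Q$. Let $\operatorname{gen}_{\mathcal Q}=R_{\mathcal Q}-\widehat R$ be the in-distribution generalization error. Substituting into Eq. (5) gives Corollary 1 of Ref. [2] with $3/2$ in place of $2$.

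**Corollary 1** (From training cost to out-of-distribution risk). *For all $\mathcal P,\mathcal Q\in\mathbb S^{(2)}_{\rm LS}$, every training set and every parameter setting,*

$$
R_{\mathcal P}\le\tfrac32\big(\widehat R+\operatorname{gen}_{\mathcal Q}\big).
\tag{6}
$$

Any in-distribution bound on $\operatorname{gen}_{\mathcal Q}$, such as that of Ref. [1], can now be inserted as in Ref. [2].

## III. Discussion

We have shown that the equivalence of locally scrambled risks is the average of an elementary fact about two bases. The table lists what each route to the comparison between a risk and $C$ requires.

| Argument | Objects introduced | Main calculation |
|---|---|---|
| Caro et al. [2] | Pauli basis, swap operators, stabilizer 2-design | Haar moments, an overlap bound and partial-trace norm bounds |
| Favre et al. [4] | Vectorization, a $d^2\times d^2$ moment matrix, Pauli basis | Eigenvalues of the non-identity block |
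| Mayer [5], for product states | Choi state, products of SIC states | Spectrum of a $d^2\times d^2$ Gram matrix |
| Hofmann [6], for two fixed bases | Process matrix, two Fourier families of unitaries | Orthogonality of the families and expansion of both fidelities |
| This article | $W$ with its diagonal deleted | The variance of $d$ numbers |

The spectral route can be shortened if Theorem 1 is the only goal. Even then, one must insert Haar-random local unitaries, expand $G^\dagger WG$ in Pauli strings, compute the correlations of their expectation values on product states, and apply Parseval's identity. The proof below has no operator basis and evaluates no integral or eigenvalue. The spectral framework of Ref. [4] does deliver more, including tight constants at each fixed $n$ and bounds for biased or mixed inputs.

Our argument also needs little randomness. In any dimension, consider an ensemble sampled by drawing a pair of unbiased bases from an arbitrary law and then choosing one of their $2d$ vectors uniformly. Averaging Eq. (11) below over both orders of the pair proves Lemma 1 for this ensemble. Thus neither a tensor product structure nor a continuous symmetry is essential.

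In this wider class the factor of two is attained. Take $W=Z\otimes I^{\otimes(n-1)}$. The eigenbases obtained by measuring all qubits in $Z$, all in $X$, or all in $Y$ have risks $0$, $1$ and $1$. The first two bases together therefore have risk $1/2$, while the last two have risk $1$.

## IV. Methods

We use one fact from linear algebra: $\|M\|_F^2=\operatorname{Tr}M^\dagger M$ is the sum of the squared moduli of the entries of $M$ in any orthonormal basis. Two orthonormal bases $e=(e_x)$ and $f=(f_y)$ are *unbiased* if $|\langle e_x|f_y\rangle|^2=1/d$ for all $x,y$. The risk over a single basis is

$$
r_e=1-\frac1d\sum_x|\langle e_x|W|e_x\rangle|^2 .
\tag{7}
$$

### A. Proof of Lemma 1

**Delete a diagonal.** Let $e$ and $f$ be unbiased, and remove the diagonal of $W$ in the basis $e$:

$$
A=W-\sum_x\langle e_x|W|e_x\rangle\,|e_x\rangle\langle e_x| .
\tag{8}
$$

Since $\|W\|_F^2=d$, the remaining entries satisfy

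$$
\|A\|_F^2=d\,r_e .
\tag{9}
$$

Since the bases are unbiased, the diagonal of $A$ in the basis $f$ is

$$
\langle f_y|A|f_y\rangle=\langle f_y|W|f_y\rangle-t .
\tag{10}
$$

The $d$ numbers $\langle f_y|W|f_y\rangle$ have mean $t$ and mean squared modulus $1-r_f$. Their variance is therefore $1-r_f-|t|^2=C-r_f$, and Eqs. (9) and (10) give

$$
\boxed{\;0\;\le\;C-r_f\;=\;\frac1d\sum_y|\langle f_y|A|f_y\rangle|^2\;\le\;\frac1d\|A\|_F^2\;=\;r_e .\;}
\tag{11}
$$

**Take the expectation.** Because $|\langle\psi|W|\psi\rangle|^2=\operatorname{Tr}\big[(W\otimes W^\dagger)|\psi\rangle\langle\psi|^{\otimes2}\big]$, ensembles with equal second moments have equal risks. We may thus assume that $\mathcal Q$ is the law of $G|0\rangle^{\otimes n}$ with $G$ locally scrambled. With $H$ the Hadamard gate, choose

$$
|e_x\rangle=G|x\rangle,\qquad |f_y\rangle=GH^{\otimes n}|y\rangle,\qquad x,y\in\{0,1\}^n .
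\tag{12}
$$

These bases are unbiased for every value of $G$. Each of their vectors has the form $G(u_1\otimes\cdots\otimes u_n)|0\rangle^{\otimes n}$ with fixed $u_i$, so it has law $\mathcal Q$ by Definition 1. Hence $\mathbb E\,r_e=\mathbb E\,r_f=R_{\mathcal Q}$, and the expectation of Eq. (11) is

$$
0\le C-R_{\mathcal Q}\le R_{\mathcal Q}.
$$

This proves Lemma 1, and with it Theorem 1. $\qquad\blacksquare$

### B. Proof of Theorem 2

Keep the notation above and add the basis $|g_z\rangle=G(SH)^{\otimes n}|z\rangle$, where $S=\operatorname{diag}(1,i)$. The states $(|0\rangle\pm i|1\rangle)/\sqrt2$ have squared overlap $1/2$ with each of $|0\rangle,|1\rangle,|+\rangle,|-\rangle$, so $g$ is unbiased to both $e$ and $f$. Each $g_z$ again has law $\mathcal Q$.

Let $B$ be $A$ with its diagonal in the basis $f$ deleted. The two equalities in Eq. (11) give

$$
\frac1d\|B\|_F^2=r_e-(C-r_f).
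\tag{13}
$$

As in Eq. (10), this deletion lowers every diagonal entry in the basis $g$ by $\operatorname{Tr}A/d$, which is zero. Applying the first equality in Eq. (11) to the pair $e,g$, we obtain

$$
C-r_g=\frac1d\sum_z|\langle g_z|A|g_z\rangle|^2=\frac1d\sum_z|\langle g_z|B|g_z\rangle|^2\le r_e+r_f-C .
\tag{14}
$$

Taking expectations gives $2C\le3R_{\mathcal Q}$. Together with $R_{\mathcal P}\le C$, and the same bounds with $\mathcal P$ and $\mathcal Q$ exchanged, this proves Eq. (5).

For optimality, take $W=Z\otimes I^{\otimes(n-1)}$, so that $C=1$. Let $\mathcal Q$ be the ensemble of products of Haar-random single-qubit states. The three squared Bloch coordinates of the first qubit are identically distributed and sum to one, so $R_{\mathcal Q}=1-\frac13=\frac23$. For the global Haar ensemble $\mathcal P$, the identity quoted after Lemma 1 gives $R_{\mathcal P}=d/(d+1)$. Both ensembles are locally scrambled, and $R_{\mathcal P}/R_{\mathcal Q}\to3/2$ as $n\to\infty$. $\qquad\blacksquare$
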